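# Lower bounds for black-box composite relaxations of implicit functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex and concave relaxations of the solution of a parametric system $Bz=g(z,p)$ can be generated by repeatedly composing relaxations of $g$. Limits on such constructions are established. A construction may evaluate these relaxations any number of times per round and combine the results by arbitrary convex nondecreasing operations, including the generalized McCormick rules. It must remain valid under small perturbations of $g$. For smooth convex $g$ and a nonsingular solution in the interior of fixed bounds, constructions based on the residual ($B=0$) never converge to the solution. For nonsingular $B$, under mild conditions on the sparsity pattern, there is a dichotomy. Either directly relaxed successive substitution converges from one side, and no construction saves more than a bounded number of rounds, or no construction converges. Under nondegeneracy conditions, the lower bounds extend to nonconvex systems with smooth, strictly separated relaxations. For a scalar equation with monotone convex $g$, the best convex relaxation obtainable in $k$ rounds from convex relaxations of $g$ and slope bounds is determined exactly.

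**Keywords:** global optimization; McCormick relaxations; implicit functions; oracle complexity

**AMS Subject Classifications:** 65H10; 65K05; 90C26; 90C60

## 1. Introduction

Parametric systems of equations of the form

$$Bz=g(z,p),\qquad z\in X\subset\mathbb R^n,\quad p\in P, \tag{1}$$

with $X$ and $P$ intervals and $B$ a constant matrix, occur as the equality constraints of many nonconvex programs. The choice $B=I$ gives a fixed-point form and $B=0$ gives a residual form. If (1) defines an implicit function $x:P\to X$, branch-and-bound can be carried out over $p$ alone, provided that convex and concave relaxations of $x$ are available.

In [11], Stuber, Scott and Barton constructed such relaxations by iterating the composition rules of [5,6,9]. Relaxing successive substitution directly gives valid relaxations after every iteration [11, Theorem 3.4]. Relaxing a Newton-type formula directly never improves on $X$ [11, Theorem 3.8], so two iterations based on the mean-value theorem were developed instead [11, Theorems 3.25 and 3.27]. That negative result concerns one formula. It leaves open whether another arrangement of the same ingredients could converge like Newton's method, or at least faster than successive substitution.

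Later methods use other ingredients. In [14], relaxations are propagated backwards through the expression graph of the equations. In [1], Cao and Khan define each value of a relaxation by a convex program, and subgradients of these relaxations are derived in [10]. Whether composition alone can reach their values does not appear to have been determined.

Both questions are answered here for black-box constructions, called *sound rules* below. The results are as follows.

1. Let $g$ be smooth and convex, and consider a nonsingular solution in the interior of $X\times P$. If $B=0$, every sound rule stays a fixed distance from the solution, however many rounds it uses (Theorem 3.4).
2. In the same setting, let $B$ be nonsingular and assume mild conditions on the sparsity pattern. A sound rule can converge if and only if, up to signs of the variables, (1) gives a convergent regular splitting of the Jacobian in the sense of Varga [13]. In that case the direct iteration of [11] is optimal up to an additive constant in the number of rounds (Theorem 3.5).
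3. For nonconvex systems with smooth, strictly separated relaxations, the same lower bounds hold for the distance to a nondegenerate Cao–Khan bound (Corollary 3.7).
4. For a scalar equation with monotone convex $g$, the best rule valid for all equations with given slope bounds is found in closed form (Theorem 4.1).

Comparing the runs of a method on nearby instances is standard in oracle complexity [7]. The lower bounds for fixed-point computation in [2,4] use instances whose dimension exceeds the iteration count. The bounds given here hold for individual systems, at every iteration count, and already for $n=1$, where Newton's method computes the solution with quadratic convergence. The obstruction is the preservation of convexity by each operation. A different cost of that requirement, the size of circuits for explicit piecewise linear functions, is established in [3].

Section 2 defines the constructions under study. The general lower bounds are proved in Section 3 and the exact scalar result in Section 4. Examples follow in Section 5.

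## 2. Background

Throughout, $X=[x^L,x^U]$ and $P$ are compact intervals with nonempty interiors, and $\|\cdot\|$ is the Euclidean norm. Inequalities, convexity, absolute values, and the parts $t^\pm=\max\{\pm t,0\}$ are understood entrywise.

### 2.1 *Composite relaxations*

A composite relaxation of $g$ takes convex and concave relaxations $z^c,z^C$ of a function $P\to X$ and returns relaxations of its composition with $g$ [11, Definition 2.16]. Concave quantities will be stored with their signs reversed, so that every stored quantity is convex in $p$.

**DEFINITION 2.1 (Call)** *For a continuous convex function $g_i$ on $X\times P$, a* call *to $g_i$ evaluates*

$$G_i(z^c,z^C,p)=\min\{g_i(z,p): z^c\le z\le z^C\},\qquad x^L\le z^c\le z^C\le x^U.$$

The function $G_i$ is convex, and it is nondecreasing in $(z^c,-z^C)$. It is the tightest convex composite relaxation of $g_i$.

**DEFINITION 2.2 (Gate)** *A* gate *is a real-valued function $F(v_1,\dots,v_s,p)$, $s\ge0$, that is convex on a convex domain and nondecreasing in $(v_1,\dots,v_s)$.*

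Once interval bounds are fixed, the generalized McCormick operations are gates. This is clear for sums, scalings, and intersections with bounds. The product rule is a maximum of affine functions with nonnegative coefficients in the stored quantities. The univariate rule and the multivariate rule of [12] minimize a fixed convex function between the inner relaxations.

### 2.2 *Relaxation rules*

**DEFINITION 2.3 (Rule)** *A* rule with $k$ rounds *is a finite list of nodes, each a gate or a call applied to earlier nodes. The list begins with gates. Each round consists of calls whose arguments $(z^c,-z^C)$ were computed before that round, followed by gates. Certain nodes are designated as the outputs $(x^c,-x^C)$. A rule is* run *for another convex function $\tilde g$ by evaluating the calls with $\tilde g$ and leaving the gates unchanged.*

Neither the number of calls per round nor the number and complexity of the gates is limited. Replacing calls by weaker composite relaxations can only lower every node, so the lower bounds below remain true after such a replacement.

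### 2.3 *Soundness*

The gates may be designed with full knowledge of $g$. A validity requirement is therefore needed to prevent the answer from being written into them.

*Assumption 2.4* The matrix $B$ is $m\times n$. The function $g$ is convex and $C^\infty$ on an open convex set containing $X\times P$. The point $(\bar x,\bar p)$ is interior to $X\times P$ and satisfies $B\bar x=g(\bar x,\bar p)$. The Jacobian of $g(\cdot,\bar p)$ at $\bar x$ is denoted by $J$.

**DEFINITION 2.5 (Sound rule)** *Fix $\delta>0$ and an integer $q\ge2$. Let $\Psi_{\rm glob}$ be the set of smooth $\psi$ such that, on $X\times P$, the function $g+\psi$ is convex and all partial derivatives of $\psi$ of orders $0,\dots,q$ are at most $\delta$ in absolute value. Let $\Psi_{\rm loc}$ consist of those members that vanish outside the ball of radius $\delta$ about $(\bar x,\bar p)$.*

*For either class $\Psi$, a rule is* $\Psi$-sound *if, whenever*

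$$\psi\in\Psi,\qquad z\in X,\qquad \|z-\bar x\|\le\delta,\qquad Bz=(g+\psi)(z,\bar p),$$

*its run for $g+\psi$ at $\bar p$ is well defined and returns $x^c\le z\le x^C$.*

Soundness permits the use of much information besides calls. Define *auxiliary data* to be a finite collection of the following:

- interval enclosures of $g$ and of its derivatives up to order $q$;
- concave composite relaxations of $g$;
- convex and concave composite relaxations of derivatives of $g$ of orders $1,\dots,q$.

These relaxations are assumed to be continuous gates. The data are *strict* at $(z,p)$ if, for $z^c=z^C=z$, none of them equals the value that it bounds.

**PROPOSITION 2.6** *Suppose that a method builds rules from $B$, $X$, $P$, and fixed auxiliary data, and that it is valid for every system for which those data are valid.*

*(a) If the data are strict on $X\times P$, there is a $\delta>0$ for which all of its rules are $\Psi_{\rm glob}$-sound.*

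*(b) If the data are strict at $(\bar x,\bar p)$, there is a $\delta>0$ for which all of its rules are $\Psi_{\rm loc}$-sound. This remains true if the method also uses arbitrary information about $g$ at parameter values outside a fixed neighbourhood of $\bar p$.*

*Proof* By continuity and compactness, for small $\delta$ the data remain valid for $g+\psi$ at all arguments with $z^c=z^C$. By monotonicity, they remain valid at all arguments. In (b), $\delta$ can also be chosen so that $\psi$ vanishes near the additional parameter values. The method therefore builds the same rules for $g+\psi$ as for $g$, and they are valid for $g+\psi$. ■

*Remark 1* The iterations of [11, Theorems 3.4, 3.25 and 3.27], assembled from relaxations of $g$ and its Jacobian by the generalized McCormick rules, have this form. For the last two, part (b) applies when the data are strict at $(\bar x,\bar p)$ and the reference points avoid a neighbourhood of $\bar p$. Their hypothesis of a unique solution in $X$ is preserved for small $\delta$ if $x(P)\subset\operatorname{int}X$ and the Jacobian of the system is nonsingular along $x$.

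## 3. Lower bounds for sound rules

The following is assumed throughout Sections 3.1–3.3.

*Assumption 3.1* Assumption 2.4 holds, and 'sound' means $\Psi$-sound. Either $\Psi=\Psi_{\rm glob}$, or $\Psi=\Psi_{\rm loc}$ and the Hessian of each $g_i$ with respect to $(z,p)$ is positive definite at $(\bar x,\bar p)$.

A rule will be judged by the better of its two relaxations. Define

$$\varepsilon_j(k)=\inf\ \min\{\bar x_j-x^c_j(\bar p),\ x^C_j(\bar p)-\bar x_j\},$$

where the infimum is over all sound rules with $k$ rounds, run for $g$. The system is said to *stall* if there is a $c>0$ such that $\varepsilon_j(k)\ge c$ for all $j$ and $k$. Constants may depend on the system, the point, $X$, $P$, $\delta$ and $q$, but never on the rule or on $k$.

### 3.1 *Sets that a rule cannot exclude*

For a nonempty compact set $S\subset\mathbb R^n$, let

$$\|S\|=\max_{y\in S}\|y\|,\qquad \mu_i(S)=\sum_{j=1}^n\min_{y\in S}J_{ij}y_j .$$

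Thus $\mu_i(S)$ is the minimum of $(Jy)_i$ over the interval hull of $S$. The next result compares every sound rule with an interval iteration for the linearized system.

**LEMMA 3.2** *There exist $\tau_0,\Gamma>0$ with the following property. Consider a sound rule with $k$ rounds and nonempty compact sets $S_0\supset\dots\supset S_k$ with $\|S_0\|\le\tau_0$. Suppose that, whenever $g_i$ is called in round $r$,*

$$(By)_i\ \ge\ \mu_i(S_{r-1})+\Gamma\|S_{r-1}\|^2,\qquad\forall\,y\in S_r. \tag{2}$$

*Then $\bar x+S_k\subset[x^c(\bar p),x^C(\bar p)]$.*

*Proof* Translate $z$ and subtract $B\bar x$ from $g$, so that $\bar x=0$ and $g(0,\bar p)=0$. The argument $\bar p$ will usually be omitted.

*Step 1: Perturbed systems.* For $\gamma,\eta>0$ and $\xi\in\{-\eta,\eta\}^n$, define

$$\psi_i^\xi(z,p)=\chi(z,p)\left[(B\xi)_i+g_i(z-\xi,p)-g_i(z,p)+\gamma\|z-\xi\|^2\right]. \tag{3}$$

In the global case, take $\chi\equiv1$. In the local case, choose $R\in(0,\delta/3]$ such that the closed ball of radius $3R$ about $(0,\bar p)$ is interior to $X\times P$ and the Hessians of all $g_i$ are positive definite on it. Take a smooth $\chi$ with values in $[0,1]$ that equals one on the concentric ball of radius $2R$ and vanishes outside that of radius $3R$.

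As $\gamma,\eta\to0$, the functions $\psi^\xi$ tend to zero in $C^q$. In the global case, $g+\psi^\xi$ is convex by (3). In the local case, for small $\gamma,\eta$, its Hessians are positive definite on the ball of radius $3R$ and unchanged elsewhere. Hence $\psi^\xi\in\Psi$ for all small $\gamma,\eta$. Moreover, $z=\xi$ solves $Bz=(g+\psi^\xi)(z)$, and soundness applies to it when $\eta$ is small.

Two further facts are needed in the local case. Consider $2^n$ points $z^\xi\in X$ with probabilities at least $2^{-n-1}$, one having norm at most $R$ and another having norm at least $2R$. There is an $\omega>0$, independent of $\gamma$ and $\eta$, such that every such configuration satisfies

$$\mathrm E\,g_i(z^\xi)\ge g_i(\mathrm E\,z^\xi)+\omega,\qquad\forall\, i. \tag{4}$$

Indeed, the configurations form a compact set. Equality in Jensen's inequality would make $g_i$ affine on the segment between the two points, contradicting positive definiteness.

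Take $\gamma,\eta$ small enough that $|\psi^\xi_i|\le\omega$. For $\|z\|\ge R$, the bracket in (3) is at least $\gamma(R-\|\xi\|)^2-O(\eta)$. After fixing $\gamma$ and reducing $\eta$, it follows that

$$\psi_i^\xi(z)\ge0,\qquad\forall\,z\in X\text{ with }\|z\|\ge R. \tag{5}$$

In both cases, $\gamma$ and $\eta$ are now fixed.

*Step 2: An invariant.* Let $\tau_0=\eta/(2\sqrt n)$. For $\|y\|\le\tau_0$, the numbers

$$\pi_y(\xi)=2^{-n}\left(1+y^{\rm T}\xi/\eta^2\right)\ge2^{-n-1}$$

form a probability distribution with mean $y$. Denote its expectation by $\mathrm E_y$. If $\|y\|,\|y'\|\le\tau\le\tau_0$, then

$$|\pi_{y'}(\xi)-\pi_{y}(\xi)|\le(2\tau/\tau_0)\,\pi_{y}(\xi). \tag{6}$$

For any node, let $v$ and $v^\xi$ be its values in the runs for $g$ and $g+\psi^\xi$. It will be shown by induction that each node computed by the end of round $r$ satisfies

$$v\le \mathrm E_y v^\xi,\qquad\forall\,y\in S_r. \tag{7}$$

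Before round 1, all runs agree. Since the sets are nested, (7) persists for old nodes as $r$ increases. It passes through a gate because monotonicity and convexity give

$$F(v_1,\dots,v_s)\le F(\mathrm E_yv_1^\xi,\dots,\mathrm E_yv_s^\xi)\le \mathrm E_yF(v_1^\xi,\dots,v_s^\xi).$$

*Step 3: Calls.* Consider a call to $g_i$ in round $r$. Fix $y\in S_r$ and let $\tau=\|S_{r-1}\|$. Let $[z^c,z^C]$ be the argument in the run for $g$. In the run for $g+\psi^\xi$, let $[z^{c,\xi},z^{C,\xi}]$ be the argument and $z^\xi$ a minimizer. By (7), for every $y'\in S_{r-1}$,

$$z^c\le \mathrm E_{y'}z^{c,\xi}\le \mathrm E_{y'}z^\xi\le \mathrm E_{y'}z^{C,\xi}\le z^C .$$

A different $y'$ may be used in each coordinate. Thus, for any $y^1,\dots,y^n\in S_{r-1}$,

$$v\le g_i(\hat z),\qquad\text{where }\hat z_j=\mathrm E_{y^j}z_j^\xi . \tag{8}$$

Suppose first that $\chi(z^\xi)=1$ for all $\xi$. Let $d^\xi=z^\xi-\xi$, $\bar d=\mathrm E_yd^\xi$ and $D=(\mathrm E_y\|d^\xi\|^2)^{1/2}$. By (3) and Jensen's inequality,

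$$\mathrm E_yv^\xi\ge(By)_i+g_i(\bar d)+\gamma D^2. \tag{9}$$

Choose $y^j$ to attain the $j$th minimum in $\mu_i(S_{r-1})$, and let $\hat y_j=y^j_j$. Then $(J\hat y)_i=\mu_i(S_{r-1})$ and $\|\hat y\|\le\sqrt n\,\tau$. By (6),

$$\hat z-\bar d=\hat y+e,\qquad e_j=\mathrm E_{y^j}d_j^\xi-\mathrm E_yd_j^\xi,\qquad\|e\|\le2\tau D/\tau_0 .$$

Here $\|\bar d\|\le D$, and $D$ is bounded because $X$ is. In particular, $\|\hat z-\bar d\|=O(\tau)$. Let $L$ be a Lipschitz constant of $\nabla_z g_i$ on $X+[-\eta,\eta]^n$. For a constant $A>0$, which can be chosen independently of $i$,

$$\begin{aligned}
g_i(\hat z)-g_i(\bar d)&\le (J(\hat z-\bar d))_i+L\left(\|\bar d\|+\|\hat z-\bar d\|\right)\|\hat z-\bar d\|\\
&\le\mu_i(S_{r-1})+A(\tau D+\tau^2)\\
&\le\mu_i(S_{r-1})+\gamma D^2+\Gamma\tau^2,
\end{aligned}$$

where $\Gamma=A+A^2/(4\gamma)$. Together with (2), (8) and (9), this proves (7).

The remaining possibility occurs only in the local case, when some $\|z^\xi\|>2R$. Taking all $y^j=y$ in (8) gives $v\le g_i(\mathrm E_yz^\xi)$. If all $\|z^\xi\|\ge R$, then (7) follows from (5) and Jensen's inequality. Otherwise, it follows from (4) and $|\psi_i^\xi|\le\omega$. The induction is complete.

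*Step 4: Outputs.* Soundness gives $x^{c,\xi}\le\xi\le x^{C,\xi}$. For $y\in S_k$, applying (7) to the outputs yields

$$x^c\le \mathrm E_yx^{c,\xi}\le y\le \mathrm E_yx^{C,\xi}\le x^C. \qquad ■$$

**LEMMA 3.3** *The system stalls if there is a compact set $S$ containing $0$ such that*

$$\min_{y\in S}(By)_i>\mu_i(S),\qquad i=1,\dots,m. \tag{10}$$

*Proof* Both sides of (10) are continuous in the Hausdorff metric, so $S$ may be enlarged to contain a small ball about $0$. Both sides are also positively homogeneous in $S$. For a sufficiently small $t>0$, the constant sequence $S_r=tS$ therefore satisfies the hypotheses of Lemma 3.2. Hence every sound rule encloses a fixed ball about $\bar x$. ■

### 3.2 *Rules based on the residual*

**THEOREM 3.4** *If some $y$ satisfies $By=0$ and $|J||y|>0$, then the system stalls. In particular, it stalls if $B=0$ and $J$ has no zero row.*

*Proof* For $S=\{0,y,-y\}$, the left side of (10) is zero and the right side is $-(|J||y|)_i<0$. If $B=0$, take $y=(1,\dots,1)$. ■

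The mean-value iterations of [11] can improve on $X$. However, whenever they are sound rules for a residual form, Theorem 3.4 shows that they cannot converge to the solution at $\bar p$, even if $x$ is convex. No choice of preconditioner, nesting of residual evaluations, or strict relaxations of higher derivatives changes this.

### 3.3 *Rules based on a splitting*

Now let $m=n$, let $B$ be nonsingular, and put $Q=B^{-1}$. Choose a constant vector $o$ with $o_i\ge g_i+\delta$ on $X\times P$. The iteration of [11, Theorem 3.4] for $z=Qg(z,p)$, started from $X$ and using $o$ as the concave relaxation of $g$, is

$$\begin{aligned}
u^k&=G(x^{k,c},x^{k,C},p),\\
x^{k+1,c}&=\max\{x^{k,c},\,Q^+u^k-Q^-o\},\\
x^{k+1,C}&=\min\{x^{k,C},\,Q^+o-Q^-u^k\}.
\end{aligned} \tag{11}$$

Each iteration is one round. The rule is sound because, in any perturbed run, a solution $z$ in the current interval satisfies $u^k\le Bz\le o$.

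The splitting $B-J$ will be called *sign-regular* if $Q\ge0$ and $J\ge0$ after the signs of some of the variables $z_j$ have been reversed.

**THEOREM 3.5** *Suppose that $B$ and $B-J$ are nonsingular, that $J$ has no zero column, and that $K=|J||Q|$ is irreducible. Let $\lambda$ be the spectral radius of $K$.*

*(a) If the splitting is sign-regular and $\lambda<1$, there are $c_1,c_2>0$ such that*

$$c_1\lambda^k\le\varepsilon_j(k)\le c_2\lambda^k,\qquad\forall\,j,\ \forall\,k\ge1,$$

*and the upper bound is achieved by* (11).

*(b) In every other case, the system stalls.*

*Proof* By the Perron–Frobenius theorem, $\lambda>0$ and $Kw=\lambda w$ for some $w>0$. Write $K=U+V$, where

$$U_{il}=\sum_j(J_{ij}Q_{jl})^+,\qquad V_{il}=\sum_j(J_{ij}Q_{jl})^- .$$

Column $j$ of $J$ and row $j$ of $Q$ are nonzero. Hence $V=0$ exactly when, for each $j$, their nonzero entries have one common sign, which is sign-regularity. For $\alpha,\beta\ge0$ and $S=\{Qa:-\alpha\le a\le\beta\}$, direct minimization gives

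$$\min_{y\in S}(By)_i=-\alpha_i,\qquad\mu_i(S)=-(U\alpha+V\beta)_i. \tag{12}$$

(a) Let $S_r=t_r\{Qa:|a|\le w\}$. By (12), there is a constant $\kappa$ such that (2) holds if

$$t_r=\lambda t_{r-1}(1-\kappa t_{r-1}).$$

Choose $t_0>0$ with $\|S_0\|\le\tau_0$ and $\kappa t_0\le(1-\lambda)/2$. The sets are then nested, $t_r\le\lambda^rt_0$, and

$$t_k=\lambda^kt_0\prod_{r<k}(1-\kappa t_r)\ge\lambda^kt_0\left(1-\frac{\kappa t_0}{1-\lambda}\right)\ge\tfrac12\lambda^kt_0 .$$

Lemma 3.2 gives $\varepsilon_j(k)\ge t_k(|Q|w)_j$, which is the lower bound.

For the upper bound, reverse signs so that $J,Q\ge0$. Convexity gives $u^k\ge B\bar x+J(x^{k,c}-\bar x)$ at $\bar p$. Therefore

$$0\le\bar x-x^{k,c}\le(QJ)^k(\bar x-x^L)=QK^{k-1}J(\bar x-x^L).$$

The vector $J(\bar x-x^L)$ is bounded by a multiple of $w$, so the right side is $O(\lambda^k)$.

(b) By Lemma 3.3 and (12), it suffices to find $\alpha,\beta\ge0$ with $\alpha<U\alpha+V\beta$.

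Suppose that $V=0$, so that $K=JQ$. If $\lambda=1$, then $(B-J)Qw=0$, contrary to nonsingularity. Hence $\lambda>1$, and $\alpha=\beta=w$ suffices.

Suppose that $V\ne0$. Let $\ell_i$ be the length of a shortest path, in the directed graph of $K$, from $i$ to the index of a nonzero row of $V$. Take $\beta=(1,\dots,1)$ and $\alpha_i=t^{1+\ell_i}$, with $t>0$ small. If $\ell_i=0$, then $\alpha_i=t<(V\beta)_i$. If $\ell_i>0$, there is an $l$ with $\ell_l=\ell_i-1$ and $U_{il}=K_{il}>0$. Then $(U\alpha)_i\ge U_{il}\alpha_i/t>\alpha_i$. ■

In case (a), choose $k_0$ with $c_2\lambda^{k_0}\le c_1$. Then $k+k_0$ iterations of (11) come at least as close to $\bar x$ as any sound rule with $k$ rounds. In particular, no sound rule converges superlinearly.

The componentwise updates of Gauss–Seidel type cannot be accelerated either. Call a rule *cyclic* if round $r$ calls only the $g_i$ with $i\equiv r\pmod n$, and let a *sweep* consist of $n$ rounds.

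**COROLLARY 3.6** *In case (a) of Theorem 3.5, write $K=K_1+K_2$, where $K_1$ is the strictly lower triangular part. Let $\nu$ be the spectral radius of $(I-K_1)^{-1}K_2$. Over sound cyclic rules with $s$ sweeps, the infimum defining $\varepsilon_j$ lies between positive constant multiples of $\nu^s$.*

*Proof* The spectral radius of $K_1+K_2/t$ is less than one at $t=1$. It tends to infinity as $t\downarrow0$, since every cycle in the graph of $K$ uses an entry of $K_2$. At some $t\in(0,1)$ it equals one, with a Perron vector $w>0$. Then $(I-K_1)^{-1}K_2w=tw$, so $t=\nu$.

Let $\alpha^0=w$. If round $r$ is assigned to $g_i$, obtain $\alpha^r$ from $\alpha^{r-1}$ by multiplying component $i$ by $\nu$. The identity $\nu w=\nu K_1w+K_2w$ gives $\alpha_i^r=(K\alpha^{r-1})_i$.

Put $S_r=t_r\{Qa:|a|\le\alpha^r\}$. During sweep $l+1$, all components of $\alpha^{r-1}$ and $\alpha^r$ are comparable to $\nu^l$. Thus (2) holds with $t_r=t_{r-1}(1-\kappa t_0\nu^l)$ for a constant $\kappa$. Since $\sum_l n\nu^l<\infty$, a small $t_0$ gives $t_r\ge t_0/2$ for all $r$. Lemma 3.2 proves the lower bound.

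For the upper bound, assume $J,Q\ge0$. Maintain a lower bound $u$ on $Bz$, starting from a constant, and let $x^c=\max\{x^L,Qu\}$. In each round, replace $u_i$ by $G_i(x^c,x^U,p)$. By convexity, the new $i$th component of $e=B\bar x-u$ is at most the old $(Ke)_i$. Hence $e$ is bounded by a fixed multiple of $\alpha^r$ after round $r$, and $\bar x-x^c\le Qe$. ■

### 3.4 *Nonconvex systems*

Consider $n$ equations $B_0z=f(z,p)$, where $f$ need not be convex. Let $f^{cv}$ and $f^{cc}$ be relaxations of $f$ with $f^{cv}<f^{cc}$ on $X\times P$. Assume that $f^{cv}$ and $-f^{cc}$ are smooth and convex on an open convex neighbourhood of $X\times P$. The convex relaxation of Cao and Khan [1] is

$$x_j^{\rm opt}(p)=\min\{z_j:\ z\in X,\ f^{cv}(z,p)\le B_0z\le f^{cc}(z,p)\}.$$

Rules may now call the components of $f^{cv}$ and $-f^{cc}$. A rule is *admissible* if, whenever these functions are replaced by smooth convex functions within $\delta$ of them in $C^q$, it encloses the solutions in $X$ of every smooth system having the new relaxations.

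**COROLLARY 3.7** *Suppose that $x_j^{\rm opt}(\bar p)$ is attained at $\bar x$, with $(\bar x,\bar p)$ interior to $X\times P$. Write the $m$ active constraints as $g(z,p)\le Bz$. Assume that $J$ has no zero entry and, if $m=n$, that $B-J$ is nonsingular. There is a $c>0$ such that every admissible rule with $k$ rounds satisfies*

$$x^c_j(\bar p)\le x_j^{\rm opt}(\bar p)-c\lambda^k$$

*if $B$ is square and nonsingular and case (a) of Theorem 3.5 holds. Otherwise, it satisfies $x^c_j(\bar p)\le x_j^{\rm opt}(\bar p)-c$.*

*Proof* Perturb only the active functions, so that calls to the others are gates. Reduce $\delta$ until the perturbed relaxations remain separated and the inactive constraints hold within $\delta$ of $\bar x$.

Let $z\in X$ be within $\delta$ of $\bar x$ and satisfy $Bz=(g+\psi)(z,\bar p)$. Then $B_0z$ lies between the perturbed relaxations at $(z,\bar p)$. Hence $z$ solves a system in which each right-hand side is a fixed convex combination of its two relaxations. Every admissible rule is therefore $\Psi_{\rm glob}$-sound.

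At most one constraint per equation is active, so $m\le n$. If $B$ has a nontrivial kernel, Theorem 3.4 applies. Otherwise, $K$ is positive and Theorem 3.5 applies. ■

## 4. The optimal rule for a scalar equation

The constants in Section 3 may be small, since a sound rule is allowed to know $g$ almost exactly. When only slope bounds are known, the optimum can be computed exactly.

Let $n=1$ and $s^L<s^U<b$. Let $\mathcal C$ be the class of smooth convex $g$ on $X\times P$ such that $s^L\le\partial g/\partial z\le s^U$ and $bz=g(z,p)$ has a solution $x(p)\in X$ for every $p$. A rule is *valid on $\mathcal C$* if its run for every $g\in\mathcal C$ is well defined and gives $x^c\le x$.

The mean-value estimates at the two endpoints of $X$, familiar from interval Newton methods [8], give the bound

$$y_1(p)=\max\left\{\frac{g(x^L,p)-s^Lx^L}{b-s^L},\ \frac{g(x^U,p)-s^Ux^U}{b-s^U}\right\}.$$

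**THEOREM 4.1** *If $s^L\ge0$, define $y_{k+1}(p)=g(y_k(p),p)/b$. If $s^U\le0$, define $y_k=y_1$ for all $k$. In either case, $y_k$ is computed by a rule with $k\ge1$ rounds that is valid on $\mathcal C$. Every rule with $k$ rounds that is valid on $\mathcal C$ satisfies*

$$x^c(p)\le y_k(p),\qquad\forall\,g\in\mathcal C,\ \forall\,p\in P .$$

*Proof* Fix $g$ and $p$. The mean-value theorem gives $x^L\le y_1\le x$, and $y_1$ is obtained from two calls on degenerate intervals. If $s^L\ge0$, then $y_k\le y_{k+1}\le x$, and $y_{k+1}$ is obtained from a call on $[y_k,x^U]$. This proves the first claim.

For the second, consider the following members of $\mathcal C$, whose solutions are $x^L$ and $x^U$:

$$g^L(z)=bx^L+s^U(z-x^L),\qquad g^U(z)=bx^U+s^L(z-x^U).$$

Let $v,v^L,v^U$ be the values of a node in the runs for $g,g^L,g^U$. Since $g^L\le g^U$ on $X$, monotonicity gives $v^L\le v^U$. Write $y_r=(1-\theta_r)x^L+\theta_rx^U$. It suffices to show that each node computed by the end of round $r$ satisfies

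$$v\le(1-\theta_r)v^L+\theta_rv^U, \tag{13}$$

because the output satisfies $v^L\le x^L$ and $v^U\le x^U$.

The three runs agree before round 1. Inequality (13) passes through gates as in Lemma 3.2, and it persists for old nodes because $\theta_r$ is nondecreasing. To treat calls, let

$$\Phi_r(a,a')=(1-\theta_r)g^L(a)+\theta_rg^U(a').$$

Since $y_r\ge y_1$,

$$\Phi_r(x^L,x^L)=bx^L+(b-s^L)(y_r-x^L)\ge g(x^L),$$

$$\Phi_r(x^U,x^U)=bx^U-(b-s^U)(x^U-y_r)\ge g(x^U).$$

Convexity then gives $g(z)\le\Phi_r(z,z)$ on $X$. This settles round 1, in which all three runs evaluate a call at the same endpoint of the same interval.

Let $r\ge2$ and $s^L\ge0$. Calls are evaluated at lower endpoints. If these are $a\le a'$ in the runs for $g^L$ and $g^U$, induction gives

$$v\le g\big((1-\theta_{r-1})a+\theta_{r-1}a'\big).$$

The right side is convex in $(a,a')$ and $\Phi_r$ is affine. It is therefore enough to compare them at the vertices of the triangle $x^L\le a\le a'\le x^U$. Two vertices were treated above. At the third, $\Phi_r(x^L,x^U)=by_r=g(y_{r-1})$.

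Let $r\ge2$ and $s^U\le0$, so that $\theta_r=\theta_1$. Calls are evaluated at upper endpoints, which satisfy $a\ge a'$ in the runs for $g^L$ and $g^U$. With $z=(1-\theta_1)a+\theta_1a'$, induction gives

$$v\le g(z)\le\Phi_1(z,z)=\Phi_1(a,a')-\theta_1(1-\theta_1)(s^U-s^L)(a-a')\le\Phi_1(a,a').$$

Thus (13) holds in both cases. ■

After the first round, successive substitution is therefore exactly optimal when $s^L\ge0$. When $s^U\le0$, further rounds gain nothing.

## 5. Illustrative examples

*Example 5.1* The equation $z^2+pz+4=0$ on $P=[6,9]$ is taken from [11, Example 3.26]. Its branches lie in $X^1=[-0.78,-0.4]$ and $X^2=[-10,-5]$. Write it as (1) with $B=-1$ and $g(z,p)=(z^2+4)/p$.

The Hessian of $g$ is positive definite, with determinant $16/p^4$. The Hessian of $\partial g/\partial z=2z/p$ is indefinite. Neither function has a vanishing gradient. All auxiliary data for $g$ and $\partial g/\partial z$, including exact ranges and envelopes, are consequently strict at interior points, and Proposition 2.6(b) applies.

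The splitting is sign-regular on both branches. At any interior $\bar p$,

$$\lambda=1-\sqrt{1-16/\bar p^{\,2}}\ \text{ on }X^1,\qquad\lambda=1+\sqrt{1-16/\bar p^{\,2}}\ \text{ on }X^2 .$$

On $X^1$, the concave relaxations in (11) converge to $x(\bar p)$ at the optimal rate, which is about $0.154$ at $\bar p=7.5$. On $X^2$, the system stalls, although $x$ is convex there and $x^{\rm opt}=x$. If only the residual $z+(z^2+4)/p$ is called, Theorem 3.4 shows that the system stalls on both branches.

Theorem 4.1 also applies on $X^2$, with $b=-1$ and $[s^L,s^U]=[-10/3,-10/9]$. At $p=7.5$, the solution is approximately $-6.92$. The best lower bound from any rule valid on $\mathcal C$ is approximately $-8.34$.

*Example 5.2* Let $X=[-1,1]$ and $\kappa>2$. First take $b=1$, $[s^L,s^U]=[0,1-1/\kappa]$, and $g(z)=(1-2/\kappa)z$. The solution is zero, and Theorem 4.1 gives $y_k=-(1-2/\kappa)^k$. For large $\kappa$, rules valid on $\mathcal C$ need about $(\kappa/2)\ln(1/\epsilon)$ rounds to reach accuracy $\epsilon$. Bisection in ordinary arithmetic needs about $\log_2(1/\epsilon)$ evaluations for any member of $\mathcal C$.

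Next take $b=0$, $[s^L,s^U]=[-\kappa,-1]$, and $g(z)=-\sqrt\kappa\,z$. Then $y_k=-1+1/\sqrt\kappa$ for all $k$. No rule valid on $\mathcal C$ removes more than a fraction $1/\sqrt\kappa$ of the initial error.

## 6. Conclusion

Lower bounds have been established for black-box relaxations of implicit functions assembled from convex nondecreasing operations. For smooth convex systems satisfying the hypotheses of Theorem 3.5, the direct iteration of [11] converges whenever any sound rule does, and it is optimal up to a bounded number of rounds. For nonsingular convex residual forms, no sound rule converges.

The results concern fixed intervals $X$ and $P$. They make no claim about the convergence order as $P$ shrinks, or about the size of branch-and-bound trees. They also identify what a faster method must change. It can solve a convex program as in [1], exploit the expression graph as in [14], choose a different splitting, or keep refining its information about $g$ near the point of evaluation.

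## References

[1] H. Cao and K.A. Khan, *General convex relaxations of implicit functions and inverse functions*, J. Global Optim. 86 (2023), pp. 545–572.

[2] V. Goyal and J. Grand-Clément, *A first-order approach to accelerated value iteration*, arXiv:1905.09963, 2019.

[3] C. Hertrich and M. Stargalla, *Tropical circuits with scalar multiplication gates*, arXiv:2607.11540, 2026.

[4] U. Jang and E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[5] G.P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I—convex underestimating problems*, Math. Program. 10 (1976), pp. 147–175.

[6] A. Mitsos, B. Chachuat, and P.I. Barton, *McCormick-based relaxations of algorithms*, SIAM J. Optim. 20 (2009), pp. 573–601.

[7] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

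[8] A. Neumaier, *Interval Methods for Systems of Equations*, Cambridge University Press, Cambridge, 1990.

[9] J.K. Scott, M.D. Stuber, and P.I. Barton, *Generalized McCormick relaxations*, J. Global Optim. 51 (2011), pp. 569–606.

[10] Y. Song and K.A. Khan, *Computing AD-compatible subgradients of convex relaxations of implicit functions*, arXiv:2501.18471, 2025.

[11] M.D. Stuber, J.K. Scott, and P.I. Barton, *Convex and concave relaxations of implicit functions*, Optim. Methods Softw. 30 (2015), pp. 424–460.

[12] A. Tsoukalas and A. Mitsos, *Multivariate McCormick relaxations*, J. Global Optim. 59 (2014), pp. 633–662.

[13] R.S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.

[14] A. Wechsung, J.K. Scott, H.A.J. Watson, and P.I. Barton, *Reverse propagation of McCormick relaxations*, J. Global Optim. 63 (2015), pp. 1–36.
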